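# Exact Outlier Mining under the $L_1$ Metric in Subquadratic Time for Every Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight of a point is the sum of the distances to its $k$ nearest neighbors, and the top outliers of a data set are its heaviest points. Consider $N$ points with $w$-bit integer coordinates in dimension $d\le c\log N$, where $c\ge2$. We give a deterministic algorithm that computes all weights exactly under the $L_1$ metric, for any $k$, in worst-case time
$$N^{2-\Omega(1/(c\log^2c))}\,(dw\log N)^{\mathcal O(1)}.$$
The exponent of $N$ is below 2 for every constant $c$, and it depends neither on $k$ nor on the precision. To our knowledge, even for $k=1$, such an exponent was known only for small $c$ or for coordinates from a bounded alphabet. The algorithm also covers $L_\infty$. Under the Orthogonal Vectors Conjecture, no $L_t$ metric with rational $1<t<\infty$ admits a bound of this kind for all $k$, and the saving in the $L_1$ exponent must tend to zero as $c$ grows.

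## 1 Introduction

Distance-based outlier mining ranks the points of a data set by how far they lie from their neighbors. Angiulli and Pizzuti [4] score a point by its *weight*, the sum of its $k$ smallest $L_t$ distances to other points, and ask for the $n$ points of largest weight. Their algorithm *HilOut* obtains an approximate answer from $d+1$ shifted Hilbert curves and then compares the surviving candidates with the whole data set. It is fast in their experiments. Its analysis, however, does not limit the number of candidates, so its guarantee for the exact answer is no better than that of the quadratic nested loop.

This leaves a basic question: for which metrics and dimensions can exact weights be computed in *truly subquadratic* time, that is, $N^{2-\varepsilon}$ for a fixed $\varepsilon>0$, on every data set? The $L_1$ metric escapes both of the standard approaches. Range searching treats the $2^d$ orthants around a point separately, and gains nothing once $d\ge\log N$. The polynomial method reaches higher dimensions, but it writes coordinates in unary, and gains nothing on numerical data of high precision.

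In this paper we remove both restrictions. For $w$-bit integer coordinates and $d\le c\log N$, with $c\ge2$, all $L_1$ weights can be computed deterministically in time $N^{2-\Omega(1/(c\log^2c))}(dw\log N)^{\mathcal O(1)}$ (Theorem 2). This includes values such as $k=N/2$, for which merely listing the neighbors takes quadratic time. The same bound holds for exact batched $L_1$ nearest-neighbor search and for $L_\infty$ weights. Assuming the Orthogonal Vectors Conjecture, this yields a classification (Theorem 3). Among the $L_t$ metrics with $t$ rational or infinite, $L_1$ and $L_\infty$ are exactly those for which all weights, for every $k$, can be computed in truly subquadratic time in logarithmic dimension.

Two ideas drive the algorithm. First, a shallow tree assigns to each coordinate a small alphabet of slabs, such that for almost all pairs of points the slabs decide most coordinate comparisons. This holds however the coordinates are correlated. Second, we test equations between large integers through phases, which matter only modulo 1. Suitable representatives make the phases nearly cancel, so a short Taylor polynomial evaluates the test at any input precision.

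Section 2 reviews earlier work. Section 3 reduces the computation of weights to a counting problem, which Section 4 solves. Section 5 gives the lower bounds and an application to threshold circuits.

## 2 Related Work

*Distance-based outliers.* Knorr and Ng [15] define outliers by counting the points within a given radius, and Ramaswamy et al. [18] rank points by the distance to the $k$-th neighbor. Our algorithm computes both quantities on the way to the weights. Pruning methods such as [4, 5] are often close to linear in practice, but they have no subquadratic worst-case guarantee.

*Range searching.* Gabow, Bentley and Tarjan [9] reduce $L_1$ proximity problems to dominance searches in $2^d$ orthants. Williams [22] lists $N\log^{\mathcal O(d)}N$ as the best bound for the bichromatic $L_1$ closest pair, and asks about its dependence on $d$. For a single orthant or box, truly subquadratic batch algorithms exist in every dimension $c\log N$ [13, 7]. Chan [7] thereby obtains exact $L_\infty$ nearest neighbors. The $L_\infty$ part of our result is thus close to known work, and the main contribution concerns $L_1$.

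*The polynomial method.* Alman and Williams [3] compute batched Hamming nearest neighbors in randomized time $N^{2-\Omega(1/(c\log^2c))}$. They extend this to $L_1$ with coordinates in $\{0,\dots,U\}$, at the price of replacing $c$ by $cU$. Alman, Chan and Williams [2] give a deterministic Hamming algorithm with the same bound, and a randomized one whose saving in the exponent is roughly $1/\sqrt c$. We attain the Hamming exponent of [3] for arbitrary $U$, but we do not match the latter improvement.

*Borrowed tools.* Summing a low-rank matrix over small groups by rectangular matrix multiplication is the scheme of [21, 1, 3]. Taylor expansions give low-rank approximations in the fast Gauss transform [10]. The passage from inequalities to equations follows [11]. Median splitting goes back to [6], and randomized k-d trees in logarithmic dimension appear in [7]. Rounding by conditional expectations is the method of [17]. We have not seen the slab construction of Lemma 5, or the use of rounding on phases in Lemma 7, elsewhere.

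*Lower bounds.* Williams [22] proves conditional quadratic lower bounds for Euclidean problems in very low dimension, and Saha, Xu and Ye [19] extend them to superconstant dimension. Our lower bounds are short adaptations of the reductions in [3, 22].

## 3 Definitions

Logarithms are binary, and $[E]$ is 1 if the statement $E$ holds and 0 otherwise. The machine is a word RAM. The notation $\widetilde{\mathcal O}$ hides a fixed polynomial in $\log N$, the bit length $w$, and the dimension $d$ (or the order $m$ defined below).

### 3.1 Defining outliers

A data set **DB** consists of $N$ points, not necessarily distinct, with $d$ integer coordinates in $[0,2^w)$.

**Definition 1 (Weight [4])** Let $1\le k<N$. For $p\in\mathbf{DB}$, let $D^i(p)$ be the $i$-th smallest of the distances from $p$ to the other $N-1$ points. The *weight* of $p$ is $\omega_k(p)=\sum_{i=1}^kD^i(p)$. The *top $n$ outliers* are the $n$ points of largest weight, with ties broken arbitrarily.

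### 3.2 Comparison forms

**Definition 2 (Comparison form)** Let $A$ and $B$ be sets of at most $N$ objects. Each $a\in A$ carries integer *keys* $x_1(a),\dots,x_m(a)$ and integer *coefficients* $f_0(a),\dots,f_m(a)$. Each $b\in B$ likewise carries keys $y_i(b)$ and coefficients $g_i(b)$. Put $z_0=1$ and $z_i(a,b)=[y_i(b)\le x_i(a)]$ for $i\ge1$. The function
$$F(a,b)=\sum_{i=0}^m z_i(a,b)\,\bigl(f_i(a)+g_i(b)\bigr)$$
is a *comparison form of order $m$*. It has bit length $w$ if all keys and coefficients have absolute value below $2^w$.

Forms with the same keys are closed under integer linear combinations. The $L_1$ distance is a form of order $d$, because
$$|a_i-b_i|=(b_i-a_i)+[b_i\le a_i]\,(2a_i-2b_i).$$

The **Zero Counting Problem** asks, for every $a\in A$, for the number of $b\in B$ with $F(a,b)=0$.

**Lemma 1** *The numbers $|\{b:F(a,b)\ge0\}|$, for all $a\in A$, can be obtained from $\mathcal O(wm^2)$ instances of Zero Counting of order $m$ and bit length $\mathcal O(w+\log m)$.*

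**Proof.** Let $F_l$ be obtained by dividing every coefficient of $F$ by $2^l$ and rounding down. Then $F_0=F$ and $F_w\le0$. The form $\Delta_l=F_l-2F_{l+1}$ takes values in $[0,2m+2]$, so $F_{l+1}\ge0$ implies $F_l\ge0$. Hence the event $F\ge0$ is the disjoint union of the event $F_w=0$ and the events $F_{l+1}<0\le F_l$, for $0\le l<w$.

Each of the latter is the disjoint union of the events "$F_{l+1}=y$ and $\Delta_l=y'$", taken over the $\mathcal O(m^2)$ integer pairs with $y<0$ and $-2y\le y'\le2m+2$. Since $|\Delta_l-y'|\le2m+2$, such an event is equivalent to the single equation
$$(2m+3)(F_{l+1}-y)+\Delta_l-y'=0.\qquad\square$$

**Lemma 2** *Under $L_1$ or $L_\infty$, all values $D^k(p)$ and $\omega_k(p)$ can be obtained from $\widetilde{\mathcal O}(1)$ instances of Zero Counting, of order at most $2d$ and bit length $\widetilde{\mathcal O}(1)$, with $\widetilde{\mathcal O}(N)$ additional time.*

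**Proof.** Take $A=B=\mathbf{DB}$ and $\Lambda=d2^w$, which exceeds every distance. We use a list of forms such that, for each pair, one form equals the distance and all the others are at least $\Lambda$.

For $L_1$ a single form suffices. For $L_\infty$, let $\lambda_1,\dots,\lambda_{2d}$ be the coordinate functions and their negatives. The index $j$ is the first maximizer of $\lambda_j(a-b)$ exactly when
$$(\lambda_j-\lambda_i)(b)+[i<j]\le(\lambda_j-\lambda_i)(a)\qquad\text{for all }i\ne j.$$
With $z_i$ denoting these comparisons, the $j$-th form is $\lambda_j(a)-\lambda_j(b)+2\Lambda\sum_{i\ne j}(1-z_i)$.

Let integer radii $r(a)<\Lambda$ be given. Applying Lemma 1 to $r(a)-F(a,b)$ for each listed form $F$ counts the points within distance $r(a)$ of each $a$, including $a$ itself.

We can also total their distances. Add a constant to $g_i$ and subtract it from $f_i$, so that $g_i\ge0$. The form $r(a)-F-\Lambda(1-z_i)$ is nonnegative exactly when $F\le r(a)$ and $z_i=1$. Let $n_i(a)$ be the number of such $b$, and let $n_{il}(a)$ be the number among them for which bit $l$ of $g_i(b)$ is set. Lemma 1 gives both numbers, the second by restricting $B$. Then
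$$\sum_{b:\,F(a,b)\le r(a)}F(a,b)=\sum_i\Bigl(f_i(a)\,n_i(a)+\sum_l2^l\,n_{il}(a)\Bigr).$$

A binary search, run for all $a$ simultaneously, finds the least radius containing at least $k+1$ points. This radius is $D^k(a)$. If $n'$ points lie within radius $D^k(a)-1$ and their distances total $\Sigma$, then $\omega_k(a)=\Sigma+(k+1-n')D^k(a)$. $\square$

### 3.3 Further definitions and properties

**Definition 3 (Width)** A *factorization of width $r$* of a matrix $H$ is an expression $H(a,b)=\sum_{l=1}^r\alpha_l(a)\alpha'_l(b)$, stored as two tables.

Widths add under sums and multiply under entrywise products. By the multinomial theorem, applying a polynomial of degree at most $D$ to the entries of a matrix of width $r$ gives width at most $\binom{r+D}{D}$. The sum of all entries of $H$ is $\sum_l(\sum_a\alpha_l(a))(\sum_b\alpha'_l(b))$, so it takes $\mathcal O(Nr)$ arithmetic operations.

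We use the following two known results.

**Lemma 3 (Coppersmith [8]; see also [21])** *Integer matrices of sizes $\nu\times r$ and $r\times\nu$, with $r\le\nu^{0.1}$ and $L$-bit entries, can be multiplied deterministically in time $\nu^2(L\log\nu)^{\mathcal O(1)}$.*

This integer version follows from the version over prime fields by Chinese remaindering.

**Lemma 4 (Hoeffding [12])** *Let $X$ be a sum of $m$ independent variables of mean zero, each confined to an interval of length 1. Then $\mathbb E\,e^{\sigma X}\le e^{\sigma^2m/8}$ for every real $\sigma$, and $\Pr(X\le-y)\le e^{-2y^2/m}$ for $y\ge0$.*

We also use the elementary inequality
$$x^j\le e^{j(x-1)}\qquad(x\ge0,\ j\ge1).\tag{1}$$

## 4 Algorithm

We now solve Zero Counting for forms of order at most $c\log N$, where $c\ge2$ may depend on $N$. The algorithm has two phases. The first builds two matrices of low width: an *estimate* $Z$ of $[F=0]$, and a nonnegative *alarm* $V$. The alarm is tiny on average, and the estimate is accurate wherever $V<1$. The second phase sums both matrices over groups of $s$ objects, and inspects a group directly only if its alarm is large.

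We may assume that $|A|=|B|=N$ is a power of two: pad each set with copies of one object and subtract their contribution afterwards. For each $i$, replace the $2N$ keys by distinct ranks, placing keys of $B$ first in case of a tie. This preserves $z_i$.

Let $\beta\le1/400$ be a positive absolute constant, fixed below. Define
$$q=\Bigl\lfloor\frac{\beta\log N}{\log c}\Bigr\rfloor,\qquad h=\Bigl\lceil\frac{c\log N}{q}\Bigr\rceil,\qquad\mu=\Bigl\lfloor\frac q{4h}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{\log N}{50}\Bigr\rfloor.$$
If $q=0$, then $N^{1/(c\log^2c)}=\mathcal O(1)$ and the nested loop meets the claimed bound. So assume $q\ge1$. Then $\ell\ge(\log N)/100\ge4q$ and $2\le h=\mathcal O(c\log c/\beta)$.

Add comparisons with zero coefficients so that $m=qh$. Let $K$ be the power of two in $[4h,8h)$, and let $s$ be the largest power of two not exceeding $e^{\mu/12}$. Thus
$$s=\Omega(N^\delta)\quad\text{for some }\delta=\Omega\bigl(1/(c\log^2c)\bigr).\tag{2}$$

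Put $W=w+\lceil\log(2m+2)\rceil$, so that $|F|<2^W$. If $s<\max(64,W)$, the nested loop already runs in time $\widetilde{\mathcal O}(N^2/s)$. We therefore assume $s\ge\max(64,W)$, which implies $\mu\ge1$.

Call a quantity *small* if it is at most $h^{\mathcal O(q)}$, with an absolute implied constant that does not depend on $\beta$. Only finitely many such bounds occur below. Since $q\log h=\mathcal O(\beta\log(1/\beta))\log N$, we can fix $\beta$ so that all of them are at most $N^{1/1000}$. In particular $s$ and $K^q$ are small. So is the size of the family $\mathcal S$ of subsets of $\{1,\dots,m\}$ with at most $q$ elements, because $|\mathcal S|\le(eh)^q$.

The first phase consists of the procedures *Slabs*, *Resolve*, *Lift* and *Assemble*. The second phase is the procedure *Scan*.

**Slabs.** Divide the indices $1,\dots,m$ into $q$ blocks of size $h$. A choice of one index $i_l$ from each block $l$ defines a tree of depth $q$, whose root holds $B$.

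Consider a node of depth $l-1$ holding a set $H$. For *every* index $i$ of block $l$, cut the real line into $K$ consecutive intervals, called *slabs*, each containing $|H|/K$ of the keys $y_i(b)$ with $b\in H$. The children of the node are the $K$ parts into which the slabs of the single index $i_l$ divide $H$.

Each leaf $G$ has $N/K^q$ objects and inherits from its ancestors one system of slabs for every index. For $a\in A$ and $b\in G$, let $u_i(a)$ and $v_i(b)$ be the numbers, counted from the left, of the slabs containing $x_i(a)$ and $y_i(b)$. Here and below we suppress the dependence on $G$. Define the set of *collisions* and its size by
$$S(a,b)=\{i:u_i(a)=v_i(b)\},\qquad C(a,b)=|S(a,b)|.$$
The coarse comparison $\bar z_i(a,b)=[v_i(b)<u_i(a)]$ equals $z_i(a,b)$ for $i\notin S(a,b)$, and it is zero for $i\in S(a,b)$.

Let $V_1=(C/q)^\mu$. The procedure tries all $h^q$ trees and keeps one that minimizes the sum of $V_1$ over $A\times B$.

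**Lemma 5** *For the selected tree, the average of $V_1$ over $A\times B$ is at most $2e^{-\mu/2}$.*

**Proof.** Fix $a$. Choose $b\in B$ and $i_1,\dots,i_q$ independently and uniformly. Let $C_l$ be the number of collisions in block $l$, let $I_l=[i_l\in S(a,b)]$, and let $I=\sum_lI_l$. We condition in two ways.

First fix $b$. The value $C_l$ is determined by $i_1,\dots,i_{l-1}$, and given these indices, $I_l=1$ has probability $C_l/h$. The conditional expectation of $2^{-I_l}$ is therefore $1-C_l/(2h)\le e^{-C_l/(2h)}$. Taking expectations one block at a time gives
$$\mathbb E\bigl(2^{-I}e^{C/(2h)}\bigr)\le1.$$

Now fix the tree instead. The object $b$ descends to a uniform child at every node, and exactly one child corresponds to the slab containing the key of $a$. Hence
$$\mathbb E\,2^I=(1+1/K)^q\le e^{q/(4h)}.$$

By the Cauchy–Schwarz inequality, these two bounds give $\mathbb E\,e^{C/(4h)}\le e^{q/(8h)}\le e^{(\mu+1)/2}$. By (1) and $\mu/q\le1/(4h)$, we have $V_1\le e^{-\mu}e^{C/(4h)}$. So $\mathbb E\,V_1\le2e^{-\mu/2}$. This remains true after averaging over $a$, and the selected tree is at least as good as a random one. $\square$

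**Resolve.** This procedure deals with the comparisons that the slabs leave open. Fix a leaf $G$ and a set $S\in\mathcal S$. With a pair $(a,b)\in A\times G$ we associate a process that starts with $H=G$ and with all indices of $S$ pending. A round consists of the following steps.

1. Take the first pending index $i$. Choose a cut value, different from all keys, that divides $H$ into equal halves according to $y_i$.
2. Record the side of the cut on which $x_i(a)$ lies, and the side on which $y_i(b)$ lies.
3. If the sides differ, then $z_i(a,b)$ is determined, and $i$ ceases to be pending.
4. Replace $H$ by the half containing $b$.

The process *succeeds* as soon as nothing is pending, and it *fails* if this has not happened after $\ell$ rounds. The halving is always possible because $|G|$ is a power of two and $|G|\ge2^\ell$.

The recorded bits form a *transcript* $\tau$, and there are at most $4^\ell$ transcripts. In each round the index and the cut are determined by the earlier bits. One new bit then depends only on $a$, and the other only on $b$. The pairs with transcript $\tau$ thus form a product set, so their indicator $R_{S,\tau}$ has width 1. A successful transcript fixes $z_i$ to a value $z_i^\tau$ for every $i\in S$.

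The procedure computes all these product sets. Let $V_2$ be the sum of $R_{S,\tau}$ over all $S\in\mathcal S$ and all failed transcripts $\tau$.

**Lemma 6** *The average of $V_2$ over $A\times G$ is at most $e^{-q}$.*

**Proof.** Fix $a$ and $S$, and choose $b\in G$ uniformly. Given the past, each round removes a pending index with probability exactly $1/2$. Since $|S|\le q\le\ell/4$, Lemma 4 bounds the probability of failure by $e^{-\ell/8}$. The quantity $e^q|\mathcal S|$ is small, so it is at most $N^{1/1000}\le e^{\ell/8}$. Summing over $S$ proves the claim. $\square$

**Lift.** Let $\mathcal P$ be the set of the first $8s^2$ primes. The *frequencies* are the numbers $\theta=j/P$ with $P\in\mathcal P$ and $0\le j<P$, listed with repetitions. Give $\theta=j/P$ the mass $\gamma_\theta=1/(P|\mathcal P|)$, so that the masses sum to 1. The largest prime in $\mathcal P$ is at most $|\mathcal P|^2$, so there are at most $(8s^2)^3\le s^8$ frequencies.

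For an integer $F$, the sum $\sum_\theta\gamma_\theta\cos(2\pi\theta F)$ is the fraction of the primes of $\mathcal P$ that divide $F$. A nonzero $F$ with $|F|<2^W$ has fewer than $W\le s$ prime divisors. Therefore
$$\Bigl|\sum_\theta\gamma_\theta\cos\bigl(2\pi\theta F(a,b)\bigr)-[F(a,b)=0]\Bigr|\le\frac1{8s}.\tag{3}$$

The numbers $\theta F(a,b)$ are too large for a short Taylor expansion. Since the $z_i$ are integers, we may change each $\theta f_i(a)$ and each $\theta g_i(b)$ by an integer without changing the cosines. For every leaf and frequency, the procedure chooses these integers as follows.

**Lemma 7** *Fix a leaf $G$ and a frequency $\theta$. In time $h^{\mathcal O(q)}\widetilde{\mathcal O}(N)$ one can find rationals $\varphi_i(a),\psi_i(b)\in(-1,1)$, for $0\le i\le m$, $a\in A$ and $b\in G$, with the following properties.*

1. *$\varphi_i(a)\equiv\theta f_i(a)$ and $\psi_i(b)\equiv\theta g_i(b)$ modulo 1.*
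2. *Put $X_\theta(a,b)=\sum_{i=1}^m\bar z_i(a,b)\varphi_i(a)$ and $Y_\theta(a,b)=\sum_{i=1}^m\bar z_i(a,b)\psi_i(b)$. Then $(X_\theta/q)^{2\mu}$ and $(Y_\theta/q)^{2\mu}$ each have average at most $2e^{-\mu}$ over $A\times G$.*

**Proof.** Fix $a$, and let $\xi_i$ be the fractional part of $\theta f_i(a)$. Independently for each $i$, set $\varphi_i=\xi_i-1$ with probability $\xi_i$, and $\varphi_i=\xi_i$ otherwise. Each $\varphi_i$ has mean zero. For every $b$, inequality (1) and Lemma 4 with $\sigma=\pm2\mu/q$ give
$$\mathbb E\,(X_\theta/q)^{2\mu}\le e^{-2\mu}\,\mathbb E\,e^{2\mu|X_\theta|/q}\le2\exp\Bigl(-2\mu+\frac{\mu^2h}{2q}\Bigr)\le2e^{-\mu}.$$

To remove the randomness, expand $\sum_{b\in G}X_\theta(a,b)^{2\mu}$ as a polynomial in $\varphi_1,\dots,\varphi_m$. As $2\mu\le q$, the number of monomials is small. The coefficient of a monomial whose variables are indexed by the set $J$ is a multinomial coefficient times
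$$|\{b\in G:v_i(b)<u_i(a)\text{ for all }i\in J\}|.$$
This count depends on $a$ only through $(u_i(a))_{i\in J}$. So there are at most $|\mathcal S|K^q$ such counts, and we tabulate them once by scanning $G$.

Conditional expectations of the polynomial can now be computed term by term. Fix the variables in turn, each time choosing a value of positive probability that does not increase the conditional expectation. The final value is at most the original expectation.

The numbers $\psi_i(b)$ are found in the same way, with the roles of $A$ and $G$ exchanged. $\square$

**Assemble.** On $A\times G$, define the alarm by
$$V=V_1+V_2+\sum_\theta\Bigl((X_\theta/q)^{2\mu}+(Y_\theta/q)^{2\mu}\Bigr).$$
Since $e^{-\mu}\le s^{-12}$ and $q\ge\mu$, Lemmas 5, 6 and 7 give
$$\sum_{(a,b)\in A\times B}V(a,b)\le N^2\bigl(2s^{-6}+s^{-12}+4s^{-4}\bigr)\le N^2/s^2.\tag{4}$$

For the estimate, take the Taylor polynomial of $\cos(2\pi y)$ with the terms of degree below $D=144q$. On $|y|\le4q$ its error is at most $(8\pi q)^D/D!\le(8\pi eq/D)^D\le2^{-D}$. Rounding its coefficients to $\widetilde{\mathcal O}(1)$ bits gives a rational polynomial $T$ with
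$$|T(y)-\cos(2\pi y)|\le\frac1{8s}\qquad(|y|\le4q).\tag{5}$$

For $S\in\mathcal S$, a successful transcript $\tau$ of $S$, and a frequency $\theta$ with its numbers $\varphi_i,\psi_i$, put
$$E_S(a,b)=\sum_{S'\in\mathcal S,\ S'\supseteq S}(-1)^{|S'\setminus S|}\prod_{i\in S'}[u_i(a)=v_i(b)],$$
$$\Theta_{S,\tau,\theta}(a,b)=\varphi_0(a)+\psi_0(b)+X_\theta(a,b)+Y_\theta(a,b)+\sum_{i\in S}z_i^\tau\bigl(\varphi_i(a)+\psi_i(b)\bigr).$$
The estimate, with all operations taken entrywise, is
$$Z=\sum_{S\in\mathcal S}\ \sum_{\tau\text{ successful}}E_S\,R_{S,\tau}\sum_\theta\gamma_\theta\,T(\Theta_{S,\tau,\theta}).$$
The procedure stores $V$ and $Z$ only as factorizations.

**Scan.** Divide every leaf into groups of $s$ objects. For every $a\in A$ and every group $\Gamma$, compute $\sum_{b\in\Gamma}V(a,b)$ and $\sum_{b\in\Gamma}Z(a,b)$ with additive error at most $1/8$.

- If the first computed value is at least $1/2$, count the zeros of $F(a,\cdot)$ in $\Gamma$ directly.
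- Otherwise, take as the count the integer nearest to the second computed value.

The answer for $a$ is the sum of its counts over all groups.

### 4.1 Complexity analysis

**Lemma 8** *The algorithm runs in time $\widetilde{\mathcal O}(N^2/s)$.*

**Proof.** We first bound the widths on $A\times G$. A function of $u_i(a)$ and $v_i(b)$ has width at most $K$, as one sees by summing over the possible values of $v_i(b)$. Thus $C$, $X_\theta$ and $Y_\theta$ have width at most $Km\le8h^2q$. The remaining terms of $\Theta_{S,\tau,\theta}$ add up to a function of $a$ plus a function of $b$, so $\Theta_{S,\tau,\theta}$ has width at most $Km+2$.

A polynomial of degree at most $144q$ in any one of these matrices has width at most
$$\binom{8h^2q+2+144q}{144q}=h^{\mathcal O(q)}.$$
Also $E_S$ has width at most $|\mathcal S|K^q$. The numbers of sets $S$ and of frequencies are small, and each $S$ has at most $4^\ell\le N^{0.04}$ transcripts. Hence $V$ and $Z$ have width at most $N^{0.05}$.

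Each entry of their tables is a product of $\widetilde{\mathcal O}(1)$ rationals of $\widetilde{\mathcal O}(1)$ bits.

In *Slabs*, the numbers of trees and leaves and the width of $C^\mu$ are all small. Summing $C^\mu$ through its factorization therefore selects the tree in time $h^{\mathcal O(q)}\widetilde{\mathcal O}(N)$. *Resolve* takes time $\widetilde{\mathcal O}(N)$ for each leaf, set and transcript. *Lift* is covered by Lemma 7. *Assemble* takes time $\widetilde{\mathcal O}(N^{1.05})$ per leaf. The first phase thus costs $\widetilde{\mathcal O}(N^{1.1})$.

In *Scan*, round the table entries to a common binary denominator with $\widetilde{\mathcal O}(1)$ bits. This can be done so that every entry of $V$ and $Z$ changes by at most $1/(8s)$. Then add up the table entries of the objects in each group.

A leaf has $\nu=|G|/s\ge N^{1/2}$ groups. Its group sums, for either matrix, are the entries of the product of an $N\times r$ and an $r\times\nu$ matrix, where $r\le N^{0.05}\le\nu^{0.1}$. Applying Lemma 3 to $\nu$ rows at a time costs $\widetilde{\mathcal O}(N\nu)$ per leaf, and $\widetilde{\mathcal O}(N^2/s)$ in total.

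Finally, a pair $(a,\Gamma)$ is inspected directly only if its true alarm sum is at least $3/8$. By (4) there are at most $3N^2/s^2$ such pairs, and each costs $\widetilde{\mathcal O}(s)$. $\square$

### 4.2 Approximation error

We now show that the error of the estimate disappears on rounding.

**Lemma 9** *If $V(a,b)<1$, then $|Z(a,b)-[F(a,b)=0]|\le1/(4s)$.*

**Proof.** All terms of $V$ are nonnegative, so each is below 1. Consequently:

- the set $S^*=S(a,b)$ has at most $q-1$ elements;
- the process of *Resolve* for $S^*$ succeeds, with some transcript $\tau^*$;
- $|X_\theta(a,b)|<q$ and $|Y_\theta(a,b)|<q$ for every $\theta$.

Every subset of $S^*$ belongs to $\mathcal S$. Hence
$$E_S(a,b)=\sum_{S\subseteq S'\subseteq S^*}(-1)^{|S'\setminus S|}=[S=S^*].$$
Only the term $(S^*,\tau^*)$ survives in $Z$, so $Z(a,b)=\sum_\theta\gamma_\theta T(\Theta_\theta)$, where $\Theta_\theta=\Theta_{S^*,\tau^*,\theta}(a,b)$.

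Outside $S^*$ we have $\bar z_i=z_i$. On $S^*$ we have $\bar z_i=0$ and $z_i^{\tau^*}=z_i$. It follows that
$$\Theta_\theta=\sum_{i=0}^mz_i(a,b)\bigl(\varphi_i(a)+\psi_i(b)\bigr)\equiv\theta F(a,b)\pmod1.$$
Moreover $|\Theta_\theta|\le2+2q+2(q-1)=4q$. By (5), $T(\Theta_\theta)$ is within $1/(8s)$ of $\cos(2\pi\theta F(a,b))$. Averaging with the masses $\gamma_\theta$ and applying (3) completes the proof. $\square$

**Theorem 1** *Let $c\ge2$, possibly depending on $N$. Zero Counting for comparison forms of order at most $c\log N$ can be solved deterministically in time $\widetilde{\mathcal O}(N^{2-\Omega(1/(c\log^2c))})$. The same bound holds for counting, for every $a$, the objects $b$ with $F(a,b)\ge0$.*

**Proof.** Groups that are inspected directly are counted correctly. For any other pair $(a,\Gamma)$ the true alarm sum is below $5/8$, so Lemma 9 applies to every $b\in\Gamma$. The computed sum of $Z$ then differs from the number of zeros by at most $1/4+1/8<1/2$, and rounding recovers that number. The running time follows from Lemma 8 and (2). The last assertion follows from Lemma 1. $\square$

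**Theorem 2** *Let **DB** consist of $N$ points with $w$-bit integer coordinates in dimension $d\le c\log N$, where $c\ge2$. Under $L_1$ or $L_\infty$, and for any $1\le k<N$, the exact weights of all points can be computed deterministically in time*
$$N^{2-\Omega(1/(c\log^2c))}\,(dw\log N)^{\mathcal O(1)}.$$
*The same bound holds for finding the top $n$ outliers, for any $n$. The implied constants are absolute.*

**Proof.** Combine Lemma 2 with Theorem 1, applied with $2c$ in place of $c$, and sort the weights. $\square$

For $w=\log^{\mathcal O(1)}N$, the gain over the nested loop exceeds every power of $\log N$ as long as $d\le\log^2N/(\log\log N)^4$.

The method also finds the exact $L_1$ nearest neighbors of $N$ query points within the same bound. Number the data points from $0$ to $N-1$, and find by binary search the minimum over $b$ of the form $N\|a-b\|_1+\mathrm{number}(b)$.

Categorical attributes can be included as well, since $[a_i\ne b_i]=1-[b_i\le a_i]+[b_i\le a_i-1]$ is a form of order 2.

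### 4.3 Disk-based algorithm

Counts are additive over a partition of $B$, so the algorithm can serve as the inner step of a block nested loop. Fix $0<\varepsilon\le1/2$. Divide $A$ and $B$ into blocks of about $N^\varepsilon$ objects, and apply Theorem 1 to each pair of blocks, with $c/\varepsilon$ in place of $c$. The data and the running counts remain on disk.

This needs $\widetilde{\mathcal O}(N^{2\varepsilon})$ main memory and transfers $\widetilde{\mathcal O}(N^{2-\varepsilon})$ words. For fixed $\varepsilon$ the running time keeps the form given in Theorem 2, with a saving that also depends on $\varepsilon$. In particular, $\varepsilon=1/2$ gives total space $\widetilde{\mathcal O}(N)$.

## 5 Further Results

**Other metrics and higher dimensions.** The Orthogonal Vectors Conjecture (OVC) states that for every $\varepsilon>0$ there is a constant $C$ such that no algorithm decides in time $\mathcal O(M^{2-\varepsilon})$ whether two of $M$ given vectors in $\{0,1\}^{C\log M}$ are orthogonal. We assume OVC itself. It is usually derived from the Strong Exponential Time Hypothesis, but refutations of that hypothesis have recently been claimed (see [16]).

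Williams [22, Theorem 1.1] proved that, under OVC, detecting an orthogonal pair requires time $M^{2-o(1)}$ also for vectors with $\mathcal O(\log M)$-bit integer entries in dimension $\omega(\log\log M)$.

**Theorem 3** *Assume OVC, let $\varepsilon>0$, and let $k$ be part of the input.*

1. *For each rational $1<t<\infty$, no algorithm computes all $L_t$ weights within additive error 1 in time $\widetilde{\mathcal O}(N^{2-\varepsilon})$, even in dimension $\mathcal O((\log\log N)^4)$.*
2. *There is a constant $c$ such that no algorithm computes all $L_1$ weights in dimension at most $c\log N$ in time $\widetilde{\mathcal O}(N^{2-\varepsilon})$.*

**Proof.** We may assume that the $M$ input vectors are nonzero. In both parts we map each vector $x$ to two points $\Phi(x)$ and $\Psi(x)$, so that $N=2M$. All distances among the $\Phi$-points will be smaller than all distances from $\Phi$-points to $\Psi$-points. Then
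$$\omega_M(\Phi(x))-\omega_{M-1}(\Phi(x))=\min_y\|\Phi(x)-\Psi(y)\|.\tag{6}$$

For part 1, start from integer vectors in dimension $\lceil(\log\log M)^2\rceil$. Let $\hat x=x\otimes x\in\mathbb Z^D$, so that $\langle\hat x,\hat y\rangle=\langle x,y\rangle^2$. Choose $Q=M^{\mathcal O(1)}$ with $\|\hat x\|_2\le Q$ for all $x$. Let $\eta=M^{-C'}$ for a large constant $C'$, and put $\kappa=t(t-1)\eta^2$ and $\rho(x)=(\kappa(Q^2-\|\hat x\|_2^2))^{1/t}$. With $\mathbf 1$ the all-ones vector, define points of $\mathbb R^{2D+2}$ by
$$\Phi(x)=(\mathbf 1+\eta\hat x,\ \mathbf 1-\eta\hat x,\ \rho(x),\ 0),\qquad\Psi(y)=(-\eta\hat y,\ \eta\hat y,\ 0,\ \rho(y)).$$
For $|u|\le1/2$ we have $(1+u)^t+(1-u)^t=2+t(t-1)u^2+\mathcal O(u^4)$. Hence
$$\|\Phi(x)-\Psi(y)\|_t^t=2D+2\kappa\bigl(Q^2+\langle x,y\rangle^2\bigr)+\mathcal O(\eta^4Q^4).$$

For large $C'$ the error term is $o(\kappa)$. Distances among the $\Phi$-points are then $o(1)$, while their distances to the $\Psi$-points exceed 1. So (6) reveals whether $x$ has an orthogonal partner, with a gap of $M^{-\mathcal O(1)}$ between the two cases. Translating the points, scaling by a sufficiently large power of $M$, and rounding gives $\mathcal O(\log M)$-bit coordinates and a gap larger than 10. Two computations of the weights now decide the instance, contrary to Williams's theorem.

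For part 2, start from Boolean vectors in dimension $D=C\log M$. Let $\Phi$ encode the bits 0 and 1 as $000$ and $110$, and let $\Psi$ encode them as $100$ and $001$. Append a coordinate equal to $0$ for $\Phi$ and to $2D$ for $\Psi$. Distances among the $\Phi$-points are at most $2D$, and $\|\Phi(x)-\Psi(y)\|_1=3D+2\langle x,y\rangle$. Again (6) decides the instance. It remains to take the constant $C$ that OVC supplies for $\varepsilon/2$. $\square$

These lower bounds concern the computation of all weights with large $k$. They make no claim about finding only a few top outliers for small $k$.

**Threshold circuits.** Theorem 1 has a consequence outside data mining. Satisfiability of depth-two threshold circuits on $v$ variables is known to be decidable in time $2^{(1-\Omega(1))v}$ when there are linearly many *wires* [14], or linearly many gates below an AND gate [13]. The algorithms of [2, 20] allow more gates but save a subexponential factor. We obtain an exponential saving for linearly many arbitrary threshold gates.

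**Corollary 1** *Fix $c\ge2$. The satisfying assignments of a depth-two threshold circuit with $v$ variables, at most $cv$ gates, and integer weights of $v^{\mathcal O(1)}$ bits can be counted deterministically in time $2^{(1-\Omega(1/(c\log^2c)))v}\,v^{\mathcal O(1)}$.*

**Proof.** As in [14], let $A$ and $B$ list the assignments to the two halves of the variables. Each bottom gate compares an integer depending on $a$ with an integer depending on $b$, so its output is some $z_i(a,b)$. The top gate, including any direct wires from the variables, tests whether a comparison form is nonnegative. Apply Theorem 1 with $N=2^{\lceil v/2\rceil}$. $\square$

## 6 Conclusions

We showed that exact $L_1$ weights, and hence the exact top outliers, can be computed in deterministic truly subquadratic time in every dimension $\mathcal O(\log N)$. The bound holds for every $k$ and every integer data set, with polynomial dependence on the bit length. Under OVC, it extends neither to the metrics $L_t$ with rational $1<t<\infty$ nor to a saving independent of $c$.

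The result is asymptotic. The constants are large and the algorithm relies on fast matrix multiplication, so we do not propose it as a practical replacement for pruning methods. It remains open whether matrix multiplication can be avoided, and whether the dependence on $c$ can be improved to that known for Hamming nearest neighbors.
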